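# A Short Convergence Proof for Random Conic Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the $O(1/t)$ convergence theorem of Kleiner, Rahimi, and Jordan for Random Conic Pursuit when the minimizer is positive definite, a condition that the original argument uses without stating it. One compactness observation shows that a random step achieves, on average, a fixed fraction of the decrease guaranteed to a gradient step. No importance weights, variance bound, or step size schedule is needed. The condition on the minimizer cannot be dropped: the theorem as printed is false, as an elementary example shows. We therefore also determine the best possible exponent for every dimension and every rank of the minimizer. This establishes the original bound for exactly those dimensions and ranks in which it is true.

## 1 Introduction

Methods for optimizing over positive semidefinite (PSD) matrices usually rely on eigenvector computations or linear solves to find a feasible step. Random Conic Pursuit [6] instead draws a random rank one matrix and moves to the best nonnegative combination of that matrix and the current iterate. Its main guarantee concerns the problem

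$$\min_{X\succeq 0} f(X), \tag{1}$$

where $f:\mathbb R^{d\times d}\to\mathbb R$ is convex, has an $L$-Lipschitz gradient, and attains its minimum over the cone at some $X^*$. Theorem 1 of [6] asserts that if the iterates $X_t$ are bounded, then

$$\mathbb E f(X_t)-f(X^*)\le \frac1t\,\max\big(\Gamma L,\ f(X_0)-f(X^*)\big) \tag{2}$$

for a constant $\Gamma$ independent of $t$. The proof reweights each sample into an unbiased estimator of $X^*$ and analyzes a step of size $1/t$ toward that estimator. Such a reweighting exists only when $X^*\succ0$.

Here we prove (2) for every $X^*\succ 0$ without estimating $X^*$. The idea is that a nonzero gradient at an iterate must have a negative eigenvalue. A random rank one matrix is then a descent direction with positive probability, and compactness makes the resulting progress uniform.

We do not prove (2) in its full printed generality, because it is false for singular $X^*$. After the main proof we give a counterexample, followed by the best rates that the original hypotheses allow:

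| Rank $r$ of $X^*$ | Expected error | Is (2) always valid? |
|---|---|---|
| $r=d$ | $O(1/t)$ | yes |
| $2\le r<d$ | $O(t^{-2/(d-r+2)})$, sharp | no |
| $r=1<d$ | $O(t^{-2/(d-1)})$, sharp | exactly when $d\le3$ |
| $r=0$ | zero after one step | yes |

## 2 Random Conic Pursuit

We study the algorithm with the Gaussian sampling scheme for which (2) is stated.

> **Algorithm 1** (from [6]). Given $X_0\succeq0$ and $\kappa\in(0,1)$, set $\Sigma_0=(1-\kappa)X_0+\kappa I$. For $t=0,1,\dots$:
>
> 1. Draw $x_{t+1}\sim\mathcal N(0,\Sigma_t)$.
> 2. Let $\hat\alpha,\hat\beta$ minimize $f(\alpha x_{t+1}x_{t+1}'+\beta X_t)$ over $\alpha,\beta\ge0$, and set $X_{t+1}=\hat\alpha x_{t+1}x_{t+1}'+\hat\beta X_t$.
> 3. If $\hat\alpha>0$, set $\Sigma_{t+1}=(1-\kappa)X_{t+1}+\kappa I$. Otherwise set $\Sigma_{t+1}=\Sigma_t$.

All matrices below are symmetric, and gradients are taken in the space of symmetric matrices. We use the trace inner product and the Frobenius norm; another norm would change only the constants. Write

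$$G_t=\nabla f(X_t),\qquad \varepsilon_t=f(X_t)-f(X^*),\qquad e_t=\mathbb E\,\varepsilon_t,\qquad a_-=\max(-a,0).$$

The symbols $\mathbb E_t$ and $\mathbb P_t$ denote conditioning on the first $t$ iterations. The errors $\varepsilon_t$ are nonnegative and nonincreasing.

Our standing assumptions are those of [6]: $f$ is as in (1), the minimum in step 2 is attained, and $\|X_t-X^*\|\le R$ for all $t$, where $R$ is a constant. With $M=1+R+\|X^*\|$, it follows that

$$\kappa I\preceq\Sigma_t\preceq MI. \tag{3}$$

We use nothing else about the covariances.

## 3 Analysis

We begin with the main result.

**Theorem 1** (Convergence rate for a positive definite minimizer). *If $X^*\succ0$, then $e_t\le\Gamma L/t$ for all $t\ge1$, where $\Gamma$ depends only on $X^*$, $\kappa$, and $R$. In particular, (2) holds.*

*Proof.* Let $t\ge1$. Since $X_t$ minimizes $f$ over a cone, rescaling it cannot decrease $f$, so $\langle G_t,X_t\rangle=0$. Convexity then gives

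$$0\le\varepsilon_t\le-\langle G_t,X^*\rangle\le\|G_t\|\,\|X^*\|. \tag{4}$$

Let $u=x_{t+1}/\|x_{t+1}\|$. For every $a\ge0$, the point $X_t+a\,uu'$ is a candidate for $X_{t+1}$. Because the gradient is Lipschitz, its value is at most $f(X_t)+a\,u'G_tu+La^2/2$. Taking $a=(u'G_tu)_-/L$ yields

$$\varepsilon_t-\varepsilon_{t+1}\ge\frac{(u'G_tu)_-^2}{2L}. \tag{5}$$

Now define $\phi(G,\Sigma)=\mathbb E\,(v'Gv)_-^2$, where $v=\Sigma^{1/2}z/\|\Sigma^{1/2}z\|$ and $z\sim\mathcal N(0,I)$. Consider $\phi$ on the compact set

$$\|G\|=1,\qquad\langle G,X^*\rangle\le0,\qquad\kappa I\preceq\Sigma\preceq MI.$$

It is continuous there by bounded convergence. It is also positive. Indeed, a nonzero PSD matrix has positive inner product with $X^*\succ0$, so $G$ is not PSD, and $v'Gv<0$ on a nonempty open set of directions. Hence $\phi\ge c>0$ on this set.

By (3), (4), and homogeneity, $\phi(G_t,\Sigma_t)\ge c\|G_t\|^2$. Taking expectations in (5), and then using (4) and Jensen's inequality, we get

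$$e_t-e_{t+1}\ \ge\ \frac{c}{2L}\,\mathbb E\|G_t\|^2\ \ge\ \frac{e_t^2}{\Gamma L},\qquad\Gamma:=\frac{2\|X^*\|^2}{c}. \tag{6}$$

Since $e_2\ge0$, this gives $e_1\le\Gamma L$. As long as $e_{t+1}>0$, it also gives $1/e_{t+1}-1/e_t\ge(e_t-e_{t+1})/e_t^2\ge1/(\Gamma L)$. Summing proves the theorem. $\square$

The same proof yields a linear rate when $f$ is $\mu$-strongly convex. In that case $\|G_t\|^2\ge2\mu\varepsilon_t$, so (6) gives $e_{t+1}\le(1-c\mu/L)e_t$. An explicit value of $\Gamma$ appears after Lemma 4 in the supplementary material.

Theorem 1 covers every case that the argument of [6] can reach. That argument needs a positive weight $\omega$ with $\mathbb E[\omega(x)xx']=X^*$. If $X^*v=0$ for some $v\ne0$, this would force $\mathbb E[\omega(x)(v'x)^2]=0$, which is impossible for a nondegenerate Gaussian. It also needs a uniform bound on the variance of $\omega(x)xx'$. For the weight proposed there, $\omega(x)=\mathcal N(x|0,X^*)/\mathcal N(x|0,\Sigma_t)$, the variance is finite only if $X^*\prec2\Sigma_t$. Completing that proof for all $X^*\succ0$ therefore takes a different weight and a further estimate, both of which the proof above avoids.

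We next show that singular minimizers defeat the statement itself. The reason is that samples rarely fall close to a proper subspace. The formula for the Gaussian density shows that

$$\mathcal N(x|0,T)\ge\sqrt{\det S/\det T}\;\,\mathcal N(x|0,S)\qquad\text{whenever }0\prec S\preceq T. \tag{7}$$

Split the sample as $x_{t+1}=(y,w)\in\mathbb R^r\times\mathbb R^k$, where $r,k\ge1$ and $r+k=d$. Then there is a constant $C_0\ge1$ such that

$$\mathbb P_t\big(\|w\|^2\le s\|y\|^2\big)\le C_0\,s^{k/2}\qquad\text{for all }s\ge0. \tag{8}$$

To see this, apply (7) with $S=\Sigma_t$ and $T=MI$. The event is invariant under scaling, so its probability is at most $(M/\kappa)^{d/2}$ times its probability under $\mathcal N(0,I)$. Under that law, given $y$, each coordinate of $w$ independently has absolute value at most $\sqrt s\|y\|$ with probability at most $\sqrt s\|y\|$. Since $\mathbb E\|y\|^k<\infty$, (8) follows.

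**Theorem 2** (Failure of the $1/t$ rate for a singular minimizer). *Let $d\ge2$, $X_0=I$, and*

$$f(X)=\tfrac12(X_{11}-1)^2+\sum_{i=2}^dX_{ii}.$$

*The standing assumptions hold, and $e_t\ge c\,t^{-2/(d-1)}$ for some $c>0$ and all $t\ge1$. Thus, if $d\ge4$, no constant $\Gamma$ makes (2) true.*

*Proof.* The function is convex with $L=1$. Its unique PSD minimizer is $X^*=\operatorname{diag}(1,0,\dots,0)$, with value $0$. An upper bound on $f$ bounds the trace of a PSD matrix, so the sublevel sets in the cone are compact. Hence step 2 has a solution and the iterates are bounded.

Set $s=(2C_0t)^{-2/(d-1)}\le1$. By (8) with $r=1$ and a union bound, with probability at least $1/2$ all of the matrices $x_1x_1',\dots,x_tx_t'$ satisfy the linear inequality

$$\sum_{i\ge2}X_{ii}\ge sX_{11}.$$

So does $X_0$, and therefore so does $X_t$, which is a nonnegative combination of these matrices. On this event,

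$$f(X_t)\ge\min_{a\in\mathbb R}\big\{\tfrac12(a-1)^2+sa\big\}=s-s^2/2\ge s/2.$$

Hence $e_t\ge s/4$. $\square$

This is an asymptotic statement for fixed $\kappa$, so it does not conflict with the experiments of [6], which aim at moderate accuracy. The algorithm still converges when $X^*$ is singular, at the following rates.

**Theorem 3** (Sharp rates for singular minimizers). *Let $X^*$ have rank $r<d$, and put $k=d-r$. If $r=0$, then $e_t=0$ for $t\ge1$. Otherwise $e_t=O(t^{-\gamma})$, where*

$$\gamma=\frac2k\quad\text{if }r=1,\qquad\qquad\gamma=\frac2{k+2}\quad\text{if }r\ge2.$$

*For every $1\le r<d$ and $\kappa\in(0,1)$, there is an instance that satisfies the standing assumptions, has a unique minimizer of rank $r$, and has $\limsup_{t\to\infty}t^\gamma e_t>0$.*

The proof is in the supplementary material below. Theorems 1 and 3 together give the table in Section 1.

## 4 Related Work

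The algorithm and the bound (2) are due to Kleiner, Rahimi, and Jordan [6], whose argument is the only earlier one for this bound that we know. Our proof combines ideas that are familiar in neighboring settings.

Gao and Petrova [3] analyze a deterministic greedy method by the same sequence of steps: orthogonality of the gradient to a rescaled iterate, a descent inequality, and a scalar recursion. Conic Descent, due to Duchi, Hinder, Naber, and Ye [2], uses such rescaling over convex cones, including the PSD cone. Both methods select their direction by optimizing against the gradient.

Stich, Müller, and Gärtner [9], who credit earlier work of Karmanov, show that an unconstrained random line search achieves a fixed fraction of the progress of a gradient step. Inequality (6) is the analogue for Random Conic Pursuit. Their search can move both ways along a line, whereas a rank one sample can only be added.

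Our constant $c$ is an averaged form of the cosine measure used in direct search [7] and its probabilistic variants [4]. The use of an interior minimizer to guarantee good descent directions appears in the Frank–Wolfe analysis of Guélat and Marcotte [5].

Poirion, Pokutta, and Takeda [8] observe that random-subspace Frank–Wolfe can fail near corners, where the useful directions occupy a small solid angle. Theorem 2 rests on a similar effect. Our lower bound for $r\ge2$ adapts the zigzagging argument of Canon and Cullum [1], in which approaching a face requires step sizes with a divergent sum. We are not aware of earlier statements of Theorems 2 and 3.

## 5 Conclusion

When the minimizer is positive definite, the $O(1/t)$ rate of Random Conic Pursuit follows from the usual analysis of gradient descent and one compactness argument. When it is singular, the published bound can fail, and the worst-case exponent is determined by the dimension and the rank.

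## Supplementary Material: Proof of Theorem 3

Theorems 1 and 2 do not depend on this section. Here $c$ and $C$ denote positive, nonrandom constants that are independent of $t$ and may change from line to line. We first give a quantitative version of the compactness step.

**Lemma 4.** *Let $t\ge0$, and let $0\prec Z\preceq I$ be determined by the first $t$ iterations. Then*

$$\mathbb E_t[\varepsilon_t-\varepsilon_{t+1}]\ge\frac{(\kappa/M)^{d/2}}{2L\,d(d+2)}\,\sqrt{\det Z}\;\langle G_t,Z\rangle_-^2 .$$

*Proof.* Inequality (5) holds for all $t\ge0$ and any $X^*$. Condition on the first $t$ iterations, and let $z\sim\mathcal N(0,Z)$. Apply (7) with $S=\kappa Z$ and $T=\Sigma_t$. Since scaling a sample does not change its direction $u$,

$$\mathbb E_t(u'G_tu)_-^2\ge(\kappa/M)^{d/2}\sqrt{\det Z}\;\,\mathbb E_t\frac{(z'G_tz)_-^2}{\|z\|^4}.$$

By the Jensen and Cauchy–Schwarz inequalities,

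$$\langle G_t,Z\rangle_-^2\le\big(\mathbb E_t(z'G_tz)_-\big)^2\le\mathbb E_t\frac{(z'G_tz)_-^2}{\|z\|^4}\cdot\mathbb E_t\|z\|^4 .$$

Finally, $\mathbb E_t\|z\|^4\le d(d+2)$ because $Z\preceq I$. $\square$

If $X^*\succ0$ has largest eigenvalue $\lambda$, the choice $Z=X^*/\lambda$ together with (4) shows that Theorem 1 holds with

$$\Gamma=2d(d+2)\,\lambda^2\,(M/\kappa)^{d/2}\sqrt{\lambda^d/\det X^*}.$$

### A. Ranks zero and one

If $X^*=0$, it is a candidate in the first step, so $e_1=0$.

Suppose $X^*=\lambda vv'$ with $\|v\|=1$. The function $g(u)=f(\lambda uu')$ is minimized over $\mathbb R^d$ at $v$, and its gradient is Lipschitz on the unit ball. Hence $g(u)-g(v)\le C\|u-v\|^2$ for unit vectors $u$. Put $u_i=x_i/\|x_i\|$. Since $\lambda u_iu_i'$ is a candidate for $X_i$,

$$\varepsilon_t\le C\min_{i\le t}\|u_i-v\|^2.$$

By (7) with $S=\kappa I$, the conditional law of each $u_i$ is at least $(\kappa/M)^{d/2}$ times the uniform law on the sphere, which has dimension $k$. It therefore gives mass at least $c\theta^k$ to the cap $\|u-v\|\le\theta$, for $0<\theta\le2$. All $t$ samples miss this cap with probability at most $\exp(-ct\theta^k)$, so

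$$e_t\le C\int_0^2 2\theta\exp(-ct\theta^k)\,d\theta=O(t^{-2/k}).$$

Theorem 2 supplies the matching lower bound.

### B. Upper bound for $r\ge2$

Put $q=1+k/2=1/\gamma$. Because the iterates are bounded, there is a constant $B>0$ with $\varepsilon_t\le B$ and $\operatorname{tr}G_t\le B$ for all $t$. When $t\ge1$ and $\varepsilon_t>0$, take

$$\delta=\frac{\varepsilon_t}{2B},\qquad Z=\frac{X^*+\delta I}{1+\|X^*\|}.$$

Then $0\prec Z\preceq I$ and $\det Z\ge c\,\varepsilon_t^k$. Inequality (4), which does not require $X^*\succ0$, gives $\langle G_t,X^*+\delta I\rangle\le-\varepsilon_t/2$. By Lemma 4 and Jensen's inequality,

$$e_t-e_{t+1}\ge c\,\mathbb E\,\varepsilon_t^{q+1}\ge c\,e_t^{q+1}.$$

While the expected errors are positive, this gives $e_1^{-q}\ge c$ and, by convexity of $a\mapsto a^{-q}$,

$$e_{t+1}^{-q}-e_t^{-q}\ge q\,e_t^{-q-1}(e_t-e_{t+1})\ge c.$$

Summing yields $e_t\le(ct)^{-\gamma}$.

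### C. Lower bound for $r\ge2$

**The instance.** Let $A(X)$ be the leading $r\times r$ block of $X$, and let $m(X)$ be the sum of the last $k$ diagonal entries. Set

$$f(X)=\tfrac12\|A(X)-I_r\|^2+m(X).$$

The unique PSD minimizer is $\operatorname{diag}(I_r,0)$, with value $0$. The standing assumptions hold as in Theorem 2.

Choose a positive definite matrix with value at most $1/(1152r)$, and let $X_0$ minimize $f$ on its ray. Since $f(0)=r/2$, we have $X_0\succ0$. The identity $\langle G_t,X_t\rangle=0$ now holds for all $t\ge0$.

Write $A_t=A(X_t)$, $m_t=m(X_t)$, $H_t=A_t-I_r$, and $s_t=\|H_t\|$. Monotonicity gives $s_t\le1/(24\sqrt r)$, so $A_t\succeq I_r/2$. Since $G_t=\operatorname{diag}(H_t,I_k)$, the identity $\langle G_t,X_t\rangle=0$ reads $\operatorname{tr}H_t+s_t^2+m_t=0$. Therefore

$$\operatorname{tr}H_t\le0,\qquad m_t\le\sqrt r\,s_t. \tag{9}$$

**The quantity $m_t$ shrinks slowly.** Consider the step from $X_t$ to $X_{t+1}$, with sample $x_{t+1}=(y,w)$. Put $\eta_t=\max(1-\hat\beta,0)$ and $h=\|A_{t+1}-A_t\|$. Then

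$$m_{t+1}\ge(1-\eta_t)m_t. \tag{10}$$

Because $r\ge2$, there is a unit vector $v\in\mathbb R^r$ orthogonal to $y$, and

$$h\ge|v'(A_{t+1}-A_t)v|=|1-\hat\beta|\,v'A_tv\ge\eta_t/2.$$

Expanding the quadratic $f$ gives

$$0\ge f(X_{t+1})-f(X_t)=\langle G_t,X_{t+1}-X_t\rangle+h^2/2.$$

We estimate the inner product in two ways.

First, it is at least $-s_th-\eta_tm_t\ge-(s_t+2m_t)h$. Thus $h\le2s_t+4m_t$, and (9) gives

$$\eta_t\le12\sqrt r\,s_t\le1/2.$$

In particular, $m_t>0$ for all $t$ by (10), and so $s_t>0$ by (9).

Second, the inner product equals $\hat\alpha\,x_{t+1}'G_tx_{t+1}$, which is at least $\hat\alpha(\|w\|^2-s_t\|y\|^2)$. Thus $h=\eta_t=0$ unless $\|w\|^2\le s_t\|y\|^2$. Combining the two estimates with (8), we obtain

$$\mathbb E_t\,\eta_t\le C s_t^{1+k/2}=Cs_t^{q}. \tag{11}$$

**The decrease in $f$ controls $s_t$.** Take

$$Z=\tfrac13\operatorname{diag}\Big(2I_r-\frac{H_t}{s_t},\ \frac{s_t}{2k}I_k\Big).$$

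Then $0\prec Z\preceq I$ and $\det Z\ge c\,s_t^k$. By (9), $3\langle G_t,Z\rangle=2\operatorname{tr}H_t-s_t/2\le-s_t/2$. Lemma 4 now gives

$$e_t-e_{t+1}\ge c\,\mathbb E\,s_t^{q+1}. \tag{12}$$

**Combining the estimates.** By (11), (12), and Jensen's inequality, $\mathbb E\eta_t\le C(e_t-e_{t+1})^{q/(q+1)}$. Hölder's inequality then gives, for every $n\ge1$,

$$\sum_{t=n}^{2n-1}\mathbb E\eta_t\le C\,(n\,e_n^q)^{1/(q+1)}.$$

Suppose that $t^\gamma e_t\to0$. The right side then tends to zero, and summing over dyadic blocks gives $\sum_{t<T}\mathbb E\eta_t=o(\log T)$. Using (10), the bound $1-\eta\ge\exp(-2\eta)$ on $[0,1/2]$, and Jensen's inequality, we find

$$e_T\ge\mathbb E\,m_T\ge m_0\exp\Big(-2\sum_{t<T}\mathbb E\eta_t\Big)=T^{-o(1)}.$$

This contradicts $t^\gamma e_t\to0$. Hence $\limsup_{t\to\infty}t^\gamma e_t>0$, which completes the proof of Theorem 3. $\square$
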